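# What the Eigenphases of a Chaotic Cavity Know About Transport: An Elliptic Coulomb Gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the joint statistics of the eigenphases and the transmission eigenvalues of an $S$ matrix in the circular orthogonal and unitary ensembles, for two leads with $N$ modes each. Fix the transmission eigenvalues, with sum $T$, and let $N\to\infty$ with $T/N$ bounded away from 0 and 1. The distribution of all $2N$ eigenphases then depends on the conductance $T$ alone, up to an error that vanishes in total variation. It is Dyson's Coulomb gas with half of each sine factor replaced by the Jacobi function sn, of nome $1-2T/N$. When the transmission eigenvalues are not fixed, the two spectra are nearly independent, and we obtain all their canonical correlations exactly.

---

The random $S$-matrix theory of chaotic scattering involves two spectra. The eigenphases of $S$ form Dyson's Coulomb gas and provided the early tests of the theory [1]. The transmission eigenvalues determine the conductance and the shot noise. Their distribution was found by Baranger and Mello [2] and by Jalabert, Pichard, and Beenakker [3].

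Much less is known about the relation between the two. Ref. [2] sets the eigenphases aside because they mix reflection with transmission. Jalabert and Pichard [4] found numerically that the eigenphases of a metallic wire resemble those of the circular ensembles although its transmission eigenvalues do not, and they suspected that the resemblance is only approximate. A similar contrast was seen in billiards [5].

Related theoretical work concerns the form factor or finitely many traces. Semiclassically, the form factor is proportional to a classical return probability [6], an idea that has been applied to two connected cells [7]. For products of Haar unitary and fixed matrices, second-order freeness gives Gaussian limits for traces [8]. Here we ask about the entire spectrum: *which transport properties leave any mark on the eigenphases, and what is that mark?* We have not found this question treated before.

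Consider two leads with $N$ channels each. The $S$ matrix has eigenvalues $e^{i\theta_1},\dots,e^{i\theta_{2N}}$ and the polar form

$$
S=\begin{pmatrix}v^{(1)}&0\\0&v^{(2)}\end{pmatrix}
\begin{pmatrix}-\sqrt{1-\tau}&\sqrt\tau\\ \sqrt\tau&\sqrt{1-\tau}\end{pmatrix}
\begin{pmatrix}v^{(3)}&0\\0&v^{(4)}\end{pmatrix},
\tag{1}
$$

where $\tau$ is the diagonal matrix of transmission eigenvalues. In the CUE ($\beta=2$) the $v^{(i)}$ are independent Haar unitaries. In the COE ($\beta=1$) the first two are, and $v^{(3)},v^{(4)}$ are their transposes. In both cases $\tau$ is independent of the $v^{(i)}$, with density proportional to $\prod_{a<b}|\tau_a-\tau_b|^\beta\prod_a\tau_a^{\beta/2-1}$ [2,3].

We write $\langle\cdot\rangle$ for the full ensemble average. We write $\langle\cdot\rangle_\tau$ for the average over the $v^{(i)}$ only, which is defined for every $\tau\in[0,1]^N$. Set

$$
T=\sum_a\tau_a,\qquad q=1-2T/N .
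$$

For $|q|<1$ define a probability density for the eigenphases by

$$
W_q(\theta)\propto\prod_{i<j}\left|\sin\frac{\theta_i-\theta_j}{2}\;s_q(\theta_i-\theta_j)\right|^{\beta/2},
\tag{2}
$$

$$
s_q(\theta)=\sin\frac\theta2\,\prod_{r\ge1}\frac{1-2q^{2r}\cos\theta+q^{4r}}{1-2q^{2r-1}\cos\theta+q^{4r-2}} .
$$

Up to a constant, $s_q(\theta)$ is the elliptic function $\mathrm{sn}(K\theta/\pi)$ with nome $q$ and quarter period $K$. The density $W_0$ is Dyson's. Our main result holds for both $\beta=1$ and $\beta=2$.

*Fix $0<\delta<1$. For $N\ge N_0(\delta)$ and every $\tau$ with $1-q^2\ge\delta$, the eigenphases at fixed $\tau$ have a density $W(\theta|\tau)$. Uniformly in such $\tau$,*

$$
\int\frac{[W(\theta|\tau)-W_q(\theta)]^2}{W_0(\theta)}\,d\theta\longrightarrow0\qquad(N\to\infty).
\tag{3}
$$

By the Schwarz inequality, $\int|W(\theta|\tau)-W_q(\theta)|\,d\theta\to0$ as well. Four comments are in order; their proofs are included below.

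(1) Nothing is assumed about the $\tau_a$ except their sum. A cavity with all $\tau_a=1/4$ is noisy, while one with a quarter of its channels open and the rest closed has no shot noise. Yet at large $N$ no test on one set of eigenphases can tell them apart. If $T=N/2$, the eigenphases follow Dyson's law asymptotically, even when the $\tau_a$ all coincide.

(2) The conductance does leave a mark, but a bounded one. *If $T/N$ stays away from 0 and 1, the eigenphase law at fixed $\tau$ and Dyson's law are mutually contiguous:* a sequence of events has probability tending to one in either law exactly when it does in the other. *If $T/N$ tends to 0 or 1, their total variation distance tends to 1.* For ensembles of the isotropic form (1) with $T/N$ in the first range, this makes precise both the resemblance seen in Ref. [4] and its inexactness.

(3) For fixed $k$ we obtain $\langle|\mathrm{Tr}S^k|^2\rangle_\tau=(2k/\beta)(1+q^k)+o(1)$. Here $1+q^k$ is the trace of the $k$th power of the $2\times2$ matrix of classical reflection and transmission probabilities, as Refs. [6–8] would suggest. Equation (3) says that these changed variances account for the whole departure from Dyson's law, on every scale.

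(4) *In the full circular ensemble, the joint density of the two spectra divided by the product of their densities is a function $\mathcal F$ with*

$$
\overline{(\mathcal F-1)^2}=\frac1{2\beta N^2}+O(N^{-3}),
\tag{4}
$$

*where the bar averages over the product. For large $N$, no function of the eigenphases is more strongly correlated with a function of $\tau$ than $|\mathrm{Tr}S|^2$ is with $-T$.*

We begin with an exact description of the joint law, using standard facts about compact symmetric spaces [9]. The square-integrable functions of $S$ split into irreducible spaces $\mathcal H_\lambda$, labeled by integers $\lambda_1\ge\dots\ge\lambda_{2N}$. If $V_\lambda$ is the corresponding representation of $U(2N)$, then $\mathcal H_\lambda$ is $V_\lambda\otimes V_\lambda^*$ for the CUE and $V_{2\lambda}$ for the COE.

Each $\mathcal H_\lambda$ contains one function $\chi_\lambda$ of the eigenphases with unit norm and $\chi_\lambda(I)>0$. It is a Jack polynomial with parameter $\alpha=2/\beta$, and

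$$
\chi_\lambda(I)^2=\dim\mathcal H_\lambda,\qquad
\langle F\chi_\lambda^*\rangle=F(I)/\chi_\lambda(I)\quad\text{for }F\in\mathcal H_\lambda .
$$

For partitions $a,b$ with at most $N$ rows, write $[a,b]=(a_1,\dots,a_N,-b_N,\dots,-b_1)$. By the Cartan–Helgason theorem for $U(N)\times U(N)\subset U(2N)$, the space $\mathcal H_\lambda$ contains a nonzero function of $\tau$ exactly when $\lambda=[\mu,\mu]$. This function is unique up to a factor. We call it $J_\mu$, taking it real with unit norm and $J_\mu(0)\ge0$. We abbreviate the real function $\chi_{[\mu,\mu]}$ to $\chi_\mu$.

Averaging over the $v^{(i)}$ is the orthogonal projection onto functions of $\tau$, and it preserves each $\mathcal H_\lambda$. Since $S=I$ has $\tau=0$,

$$
c_\mu(\tau)\equiv\langle\chi_\mu\rangle_\tau=\rho_\mu J_\mu(\tau),\qquad
\rho_\mu=\frac{J_\mu(0)}{\sqrt{\dim\mathcal H_{[\mu,\mu]}}},
\tag{5}
$$

and all other $\langle\chi_\lambda\rangle_\tau$ vanish. Selection rules of this kind underlie the vanishing integrals of Rains and Vazirani [10]. Equation (5) determines the joint law for every $N$, and the $\rho_\mu$ are its canonical correlations.

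To evaluate these quantities we use a Grassmannian. Take $n=2N$ and complex scalars for the CUE, but $n=2N+1$ and real scalars for the COE. Let $\Lambda=\mathrm{diag}(I_N,-I_{n-N})$, and let $X$ range over its unitary or orthogonal conjugates. Denote the eigenvalues of the upper $N\times N$ block $X_{11}$ by $(-1)^\beta(1-2\tau_a)$. Let $\varphi_\mu(\tau)$ be the spherical function, equal to 1 at $X=\Lambda$, of highest weight $[\mu,\mu]$ for $U(2N)$ or $2\mu$ for $SO(2N+1)$. Its squared norm is $1/D_\mu$, where Weyl's dimension formula gives

$$
D_\mu=\prod_i\frac{l_i}{l_i^0}\prod_{i<j}\left[\frac{l_i^2-l_j^2}{(l_i^0)^2-(l_j^0)^2}\right]^\beta,
\qquad l_i^0=N-i+\tfrac12,\quad l_i=l_i^0+\alpha\mu_i .
\tag{6}
$$

We claim that $J_\mu=\pm\sqrt{D_\mu}\,\varphi_\mu$. For the CUE this follows by taking $X=S\Lambda S^\dagger$.

For the COE, evaluate $J_\mu$ at $S=\exp\left[i\begin{pmatrix}0&\psi\\ \psi&0\end{pmatrix}\right]$ with $\psi$ real and diagonal, so that $\tau=\sin^2\psi$. The weights of $V_{2[\mu,\mu]}$ bound the frequencies in $\psi$. They show that $J_\mu$ is a symmetric polynomial in $\tau$ whose ordered exponents $\nu$ obey $\nu_1+\dots+\nu_r\le\mu_1+\dots+\mu_r$ for all $r$. By counting dimensions, the $J_\nu$ with these labels span the symmetric polynomials with these exponents. Hence $J_\mu$ is the one orthogonal to all lower monomials, that is, the multivariate Jacobi polynomial for the COE density of $\tau$. This density is also that of the squared cosines of the angles between two random $N$-planes in $\mathbb R^{2N+1}$, and its Jacobi polynomials are the $\varphi_\mu$ [11]. This proves the claim.

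For the COE we also need the known ratio of the values of these polynomials at $\tau=0$ and $\tau=I$ [12]. As a product over the boxes of $\mu$, it reads

$$
\varphi_\mu(0)=(-1)^{|\mu|}\prod_{(i,j)\in\mu}\frac{\xi+1}{\xi+2},\qquad \xi=N-i+2j-2 .
$$

Weyl's formula gives $\dim\mathcal H_{[\mu,\mu]}=D_\mu^2$ for the CUE and $D_\mu^2\prod_i(l_i^0/l_i)$ for the COE. In the latter case $\prod_i(l_i/l_i^0)$ is the product of $(2\xi+5)/(2\xi+1)$ over the boxes. Therefore

$$
c_\mu=\kappa_\mu\varphi_\mu,\qquad \rho_\mu^2=\kappa_\mu^2/D_\mu,
\tag{7}
$$

$$
\kappa_\mu=\begin{cases}
(-1)^{|\mu|}\displaystyle\prod_{(i,j)\in\mu}\left[1+\frac1{(2\xi+1)(\xi+2)^2}\right]^{1/2},&\text{COE}\\[3mm]
1,&\text{CUE.}
\end{cases}
$$

At most $\xi/2+1$ boxes share a value of $\xi$, so $\kappa_\mu^2\le\exp\sum_{\xi\ge0}[2(2\xi+1)(\xi+2)]^{-1}<2$. Also $|\kappa_\mu|\to1$ for fixed $\mu$ as $N\to\infty$.

Comment (4) now follows. For $\mu=(1)$ the functions $\chi_\mu$ and $J_\mu$ are $|\mathrm{Tr}S|^2$ and $-T$, centered and normalized, and

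$$
\rho_{(1)}^2=\frac{N}{(N+1)^2(2N-1)}\quad\text{(COE)},\qquad
\rho_{(1)}^2=\frac1{4N^2-1}\quad\text{(CUE)}.
$$

To bound the other terms, keep only the factors $l_i$ and $l_i+l_j$ in Eq. (6). Since the $\mu_i$ decrease,

$$
D_\mu\ge\prod_i(1+\mu_i/N)^{N-i+1}\ge\prod_i(1+\mu_i/N)^{N/2}.
\tag{8}
$$

Thus $\sum_\mu D_\mu^{-1/4}\le\prod_{m\ge1}[1-(1+m/N)^{-N/8}]^{-1}$, which is bounded for $N\ge16$.

Next, $D_\mu$ increases with each $m_j=\mu_j-\mu_{j+1}$, where $\mu_{N+1}=0$. Its minimum over $|\mu|\ge2$ therefore occurs at $\mu=(2)$ or at a single column of height $h\ge2$. The factor $l_i-l_j$ contributes at least $1+2(\mu_i-\mu_j)/(j-i)$. This gives $D_\mu\ge\text{const}\cdot N^4$ for $\mu=(2)$, and also for $h\le N/2$ on using $i=h-1,h$. For $h>N/2$, Eq. (8) gives $D_\mu\ge2^{N/4}$. Hence $\sum_{|\mu|\ge2}\rho_\mu^2=O(N^{-3})$. By Eq. (5), $\mathcal F=\sum_\mu\rho_\mu\chi_\mu J_\mu$ and the maximal correlation is $\sup_{\mu\ne0}\rho_\mu$, which proves both assertions.

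At fixed $\tau$ we need pointwise information about $\varphi_\mu$. We use the compact form of Harish-Chandra's integral [13]. Let $u$ and $v$ be independent uniformly distributed isometries, of sizes $N\times N$ and $(n-N)\times N$, over the chosen scalars. Then

$$
\varphi_\mu=E\prod_{j=1}^N\Delta_j^{m_j},\qquad
Y=B^\dagger\Lambda XB,\qquad B=\frac1{\sqrt2}\begin{pmatrix}u\\ iv\end{pmatrix},
\tag{9}
$$

where $\Delta_j$ is the leading $j\times j$ minor of $Y$ and $E$ averages over $u,v$. Indeed, the columns of $B$ and $\Lambda B$ together are orthonormal, and for fixed $B$ the product is a highest weight vector as a function of $X$. It equals 1 at $X=\Lambda$, and $E$ averages it over the stabilizer of $\Lambda$.

The matrix $Y$ is a contraction. Its entries have mean $(-1)^\beta q\,\delta_{ab}+O(1/N)$ and variance $O(1/N)$. Equations (7) and (9) therefore give, for each fixed $\mu$,

$$
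c_\mu(\tau)-q^{|\mu|}\longrightarrow0\quad\text{uniformly in }\tau\in[0,1]^N .
\tag{10}
$$

This is why only the conductance survives.

The main difficulty is to sum Eq. (10) over all $\mu$. Decay estimates are known for complex Grassmannians of fixed rank [14], but we need one that is uniform in the rank. In what follows $c$ and $C$ are positive constants depending only on $\delta$, and they may change from line to line. *If $1-q^2\ge\delta$ and $N\ge N_0(\delta)$, then for all $j\le N$ and $p\ge0$,*

$$
E|\Delta_j|^p\le(1+p/N)^{-cNj}.
\tag{11}
$$

The proof shows that a random subspace is very unlikely to be nearly invariant under $\Lambda X$. Avni, Glazer, and Larsen use a related idea for word maps [15].

We first need a small-ball bound, obtained by the usual method of nets [16]. Write $|\cdot|$ for the Hilbert–Schmidt norm. Let $U$ be a uniform isometry, or an independent pair of them, each with $d\le10^{-4}N$ columns and between $N/2$ and $N+1$ rows. Let $\mathcal L$ be a real-linear map of norm at most 2 having at least $\gamma Nd$ singular values $\ge\sigma$, where $\gamma>0$ is fixed. Then for large $N$, all $z$, and $0<\epsilon<1$,

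$$
\Pr\left(|\mathcal LU-z|\le\epsilon\sqrt d\right)\le(5/\epsilon)^{2d^2}\,(C_\gamma\epsilon/\sigma)^{\gamma Nd}.
\tag{12}
$$

To see this, realize each isometry as $GR^{-1}$. Here $G$ has independent Gaussian entries with variance the inverse of the number of rows, and $R=(G^\dagger G)^{1/2}$ is independent of the isometry. The event that each $R$ has spectrum in $[1/2,2]$ has probability at least $1/2$, so imposing it costs a factor 2.

The allowed values of $R^{-1}$ have an $\epsilon$-net, in operator norm, with at most $(5/\epsilon)^{2d^2}$ points. For some net point $M$, the event in Eq. (12) implies $|\mathcal L(GM)-z|\le7\epsilon\sqrt d$. The map $G\mapsto\mathcal L(GM)$ has at least $k=\lceil\gamma Nd\rceil$ singular values $\ge\sigma/2$. So $k$ orthonormal coordinates of $G$ must lie in a fixed ball of radius $14\epsilon\sqrt d/\sigma$. Their density is at most $(C\sqrt N)^k$, and the unit ball has volume at most $(C/\sqrt k)^k$. Summing over the net proves Eq. (12).

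Now put $d=\min(j,\lfloor10^{-4}\delta N\rfloor)$, so that $d\ge cj$. Split $B=(b,b')$ after its first $d$ columns and set $Z=b'^\dagger Xb$. The columns of $\Lambda B$ and $b'$ are orthonormal, and $X$ is unitary. Hence the $a$th columns of $Y$ and $Z$ satisfy $|Y_a|^2+|Z_a|^2\le1$ for $a\le d$. Hadamard's inequality gives

$$
|\Delta_j|\le e^{-|Z|^2/2}.
\tag{13}
$$

We show in two steps that $Z$ is rarely small. Let $\Pi_1,\Pi_2$ be the projectors on the two blocks of $\Lambda$. Let $y$ be the part of $Xb$ orthogonal to the columns of $\Pi_1b$ and $\Pi_2b$, so that $Z=b'^\dagger y$. For $0<s<1/4$, call $b$ bad if fewer than $d/2$ singular values of $y$ exceed $s$.

The first step bounds the probability that $b$ is bad. For such $b$ there is an orthogonal projector $Q$ of rank at least $d/2$ with $|yQ|\le s\sqrt d$. Moreover,

$$
yQ=XbQ-\Pi_1bM_1-\Pi_2bM_2
\tag{14}
$$

with $d\times d$ matrices $M_1,M_2$ of operator norm at most $\sqrt2$. Choose an $s$-net of at most $(C/s)^{6d^2}$ such triples $(Q,M_1,M_2)$. For one of them the right side of Eq. (14) has norm at most $4s\sqrt d$.

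For a fixed triple, that right side is a linear map $\mathcal L$ of the first $d$ columns of $u$ and $v$, of norm at most 2. The squared distance from $X$ to the span of $\Pi_1,\Pi_2$ is

$$
n-\frac{(\mathrm{Tr}X_{11})^2}{N}-\frac{(\mathrm{Tr}X_{22})^2}{n-N}\ge N(1-q^2)\ge\delta N .
$$

The squared singular values of $\mathcal L$ therefore sum to at least

$$
\frac12\sum_{a,a'}\left|Q_{aa'}X-(M_1)_{aa'}\Pi_1-(M_2)_{aa'}\Pi_2\right|^2\ge\frac{\delta Nd}4 .
$$

There are at most $4Nd$ singular values, each at most 2. So at least $\delta Nd/32$ of them are $\ge\sqrt{\delta/32}$, and Eq. (12) yields

$$
\Pr(b\text{ bad})\le(C/s)^{8d^2}(Cs)^{\delta Nd/32}\le(Cs)^{\delta Nd/64}.
\tag{15}
$$

For the second step, fix a $b$ that is not bad. The remaining columns $u',v'$ of $u,v$ are independent uniform isometries into the orthogonal complements of the first $d$ columns. In terms of the two blocks of $y$,

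$$
\sqrt2\,Z=u'^\dagger y_1-iv'^\dagger y_2 .
$$

Split $y$ into these blocks, and for the COE split each block into real and imaginary parts. By Weyl's inequality one of the at most four pieces, say $\hat y$, has at least $d/8$ singular values above $s/4$.

Condition on the isometry belonging to the other block. Then $\sqrt2Z$, or its real or imaginary part, is distributed up to a constant phase and shift as $U(\hat y^\dagger\hat y)^{1/2}$. Here $U$ is a uniform $(N-d)\times d$ isometry, except that for $v'$ in the COE it has one more row, which is then deleted. In every case this linear map of $U$ has at least $Nd/16$ singular values above $s/4$. By Eq. (12), for small $\epsilon$,

$$
\Pr\left(|Z|\le\epsilon\sqrt d\;\middle|\;b\right)\le(C/\epsilon)^{2d^2}(C\epsilon/s)^{Nd/16}.
\tag{16}
$$

Taking $s=\sqrt\epsilon$ in Eqs. (15) and (16), we find $\Pr(|Z|^2\le xd)\le(Cx)^g$ with $g=cNd\ge1$. This holds for all $x>0$, being trivial when $Cx\ge1$. Equation (13) then gives

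$$
E|\Delta_j|^p\le\Gamma(g+1)\left(\frac{2C}{pd}\right)^g\le\left(\frac{C_0N}{p}\right)^g
$$

for some $C_0(\delta)\ge1$. For $p\ge p_0=2C_0^2N$ the right side is at most $(1+p/N)^{-g/2}$. For $p\le p_0$, Jensen's inequality gives $E|\Delta_j|^p\le(E|\Delta_j|^{p_0})^{p/p_0}\le e^{-cjp}$. Both bounds imply Eq. (11).

We now apply Hölder's inequality to Eq. (9) with exponents $j\omega$, where $\omega=\sum_{j\le N}1/j$. Since $(1+x/\ell)^\ell$ increases with $\ell$ and $N/\omega\to\infty$, we obtain for large $N$

$$
|\varphi_\mu|\le\prod_j\left(1+\frac{jm_j\omega}{N}\right)^{-cN/\omega}\le\prod_j\frac1{1+cjm_j}.
\tag{17}
$$

The last bound does not depend on $N$. Its square is summable over all partitions, the sum being at most $\prod_j[1+2/(cj)^2]$.

The $\chi_\lambda$ span a dense set of continuous symmetric functions, so their averages determine the eigenphase law. Equations (5), (7), and (17) thus show that $W(\theta|\tau)$ exists and that $f_\tau=W(\theta|\tau)/W_0(\theta)$ is square integrable. With Eq. (10) and dominated convergence,

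$$
f_\tau=\sum_\mu c_\mu\chi_\mu,\qquad
\left\langle\Big(f_\tau-\sum_\mu q^{|\mu|}\chi_\mu\Big)^2\right\rangle\longrightarrow0,
\tag{18}
$$

uniformly for $1-q^2\ge\delta$.

It remains to sum the series. We express it through the traces $p_k=\mathrm{Tr}S^k$, much as likelihood ratios of random regular graphs are expressed through short cycles [17]. Let $E_G$ be the average in which the $p_k$ are independent complex Gaussians with $E_G|p_k|^2=\alpha k$. The variables $x_k=|p_k|^2/(\alpha k)$ are then independent exponentials of mean 1.

The Jack functions $P_a(p_1,p_2,\dots)$, suitably normalized, form an orthonormal basis of the polynomials in the $p_k$ under $E_G$. In the circular ensemble $P_a$ vanishes if $a$ has more than $2N$ rows, and otherwise [18]

$$
\langle P_aP_b^*\rangle=\delta_{ab}\prod_{(i,j)\in a}\left[1-\frac{\alpha-1}{2N+\alpha j-i}\right].
$$

Hence all joint moments of the traces tend to their Gaussian values. Since each bracket lies in $[0,1]$, every monomial in the $x_k$ also has average at most its Gaussian value. In particular,

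$$
\langle x_k\rangle\le1,\qquad
\left\langle e^{\sum_k\zeta_kx_k}\right\rangle\le\prod_k(1-\zeta_k)^{-1}\quad(0\le\zeta_k<1).
\tag{19}
$$

The product $V_{[a,0]}\otimes V_{[0,b]}$ contains $V_{[a,b]}$ once, and its other components $V_{[a',b']}$ have $|a|-|a'|=|b|-|b'|>0$ [19]. Apply this rule, with doubled labels for the COE. It shows that $P_aP_b^*$ is a positive multiple of $\chi_{[a,b]}$ plus such lower terms. For fixed $\mu$ and large $N$, we therefore obtain $\chi_\mu$ by orthogonalizing $|P_\mu|^2$ against all $P_aP_b^*$ with $|a|=|b|<|\mu|$, and normalizing.

The finite Gram matrix involved tends to the Gaussian one, which is nonsingular. So $\chi_\mu$ tends, coefficient by coefficient, to the result of the Gaussian orthogonalization. That result is the Wick product $:\!|P_\mu|^2\!:$, which has unit Gaussian norm.

Changing to the orthonormal basis of monomials in the $p_k$ turns $\sum_{|\mu|=r}|P_\mu|^2$ into $\sum\prod_kx_k^{n_k}/n_k!$, summed over $\sum_kkn_k=r$. Wick ordering replaces $x^m/m!$ by $(-1)^mL_m(x)$, where $L_m$ is the Laguerre polynomial. Thus

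$$
\sum_{|\mu|=r}\chi_\mu\longrightarrow h_r=\sum_{\sum kn_k=r}\ \prod_k(-1)^{n_k}L_{n_k}(x_k).
\tag{20}
$$

The Laguerre generating function gives, in Gaussian mean square,

$$
\sum_rq^rh_r=w_q\equiv\prod_{k\ge1}\frac1{1+q^k}\exp\left(\frac{q^kx_k}{1+q^k}\right).
\tag{21}
$$

To transfer Eq. (21) to the circular ensemble, it suffices by compactness to take a sequence of $\tau$ along which $q$ converges, with $1-q^2\ge\delta$. Fix $r_0$. The variable $w_q-\sum_{r\le r_0}q^rh_r$ converges in distribution to its Gaussian counterpart, because $\langle x_k\rangle\le1$ controls the tail of the exponent.

The coefficients $q^k/(1+q^k)$ stay below $1/2$ by a margin depending only on $\delta$. By Eq. (19) the same variable therefore has a bounded moment of some order greater than 2. Its mean square consequently tends to the Gaussian value $\sum_{|\mu|>r_0}q^{2|\mu|}$. Using Eqs. (18) and (20) and letting $r_0\to\infty$, we conclude that

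$$
\langle(f_\tau-w_q)^2\rangle\longrightarrow0,\qquad\text{and so}\qquad\langle w_q\rangle\longrightarrow1 .
\tag{22}
$$

Finally, $x_k=\text{const}+(\beta/k)\sum_{i<j}\cos k(\theta_i-\theta_j)$, and a geometric expansion gives

$$
\sum_{k\ge1}\frac{q^k}{1+q^k}\frac{\cos k\theta}{k}=\sum_{r\ge1}(-1)^r\ln\left|1-q^re^{i\theta}\right| .
$$

Comparison with Eq. (2) shows that $W_q=w_qW_0/\langle w_q\rangle$. Together with Eq. (22), this proves Eq. (3).

Comments (2) and (3) follow from the same formulas. For $1-q^2\ge\delta$, the ratio $f_\tau$ has bounded mean square, so events that are rare under $W_0$ are rare at fixed $\tau$. The converse holds because every limit in distribution of $f_\tau$ is strictly positive, by Eqs. (21) and (22).

For arbitrary $\tau$, let $F$ be a fixed polynomial in the $x_k$. It is a combination of a fixed finite set of the $\chi_{[a,b]}$, so Eqs. (5), (10), and (20) give

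$$
\langle F\rangle_\tau=\sum_rq^rE_G(Fh_r)+o(1)
$$

uniformly in $\tau$, with a finite sum. For $|q|<1$, Eq. (21) identifies this sum as the average of $F$ over independent exponentials $x_k$ of mean $1+q^k$. Both expressions are polynomials in $q$, so they agree at $q=\pm1$ too. Taking $F=x_k$ gives comment (3).

If $|q|\to1$, the statistic $(x_2+x_4+\dots+x_{2m})/m$ has limiting mean 2 and variance $4/m$ at fixed $\tau$. Under $W_0$ these values are 1 and $1/m$. Since $m$ is arbitrary, Chebyshev's inequality shows that the total variation distance tends to 1.

In summary, we have obtained the joint law of the two spectra of the COE and CUE with equal leads. For large $N$, with $T/N$ away from 0 and 1, the conductance is the only transport property that the eigenphases register, and it enters as the nome of an elliptic Coulomb gas. We have not identified the full eigenphase distribution when $T/N$ tends to 0 or 1. How small the conductance must be before the shot noise also becomes visible in the eigenphases remains open.

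---

[1] R. Blümel and U. Smilansky, Phys. Rev. Lett. **64**, 241 (1990).

[2] H. U. Baranger and P. A. Mello, Phys. Rev. Lett. **73**, 142 (1994).

[3] R. A. Jalabert, J.-L. Pichard, and C. W. J. Beenakker, Europhys. Lett. **27**, 255 (1994).

[4] R. A. Jalabert and J.-L. Pichard, arXiv:cond-mat/9409087, Sec. V.

[5] P. A. Mello and H. U. Baranger, arXiv:cond-mat/9812225, Sec. 6.1.

[6] N. Argaman, Y. Imry, and U. Smilansky, Phys. Rev. B **47**, 4440 (1993).

[7] T. Dittrich, G. Koboldt, B. Mehlig, and H. Schanz, arXiv:chao-dyn/9807017.

[8] J. A. Mingo, P. Śniady, and R. Speicher, Adv. Math. **209**, 212 (2007).

[9] S. Helgason, *Groups and Geometric Analysis* (Academic, 1984), Chaps. IV and V.

[10] E. M. Rains and M. Vazirani, Transform. Groups **12**, 725 (2007).

[11] A. T. James and A. G. Constantine, Proc. London Math. Soc. **29**, 174 (1974).

[12] E. M. Opdam, Invent. Math. **98**, 1 (1989). For the weight $\prod|\tau_i-\tau_j|^\beta\prod\tau_i^a(1-\tau_i)^b$, the evaluation formula gives the ratio of the values at $0$ and $I$ as $(-1)^{|\mu|}\prod_i(a+1+\beta(N-i)/2)_{\mu_i}/(b+1+\beta(N-i)/2)_{\mu_i}$. We use $\beta=1$, $a=-1/2$, $b=0$.

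[13] J.-L. Clerc, Trans. Amer. Math. Soc. **306**, 421 (1988).

[14] S. K. Gupta and K. E. Hare, arXiv:1903.11415.

[15] N. Avni, I. Glazer, and M. Larsen, arXiv:2402.11108.

[16] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018), Chap. 4, which also contains the bound on the singular values of $G$.

[17] S. Janson, Combin. Probab. Comput. **4**, 369 (1995), building on the method of Robinson and Wormald.

[18] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Sec. VI.10; T. Jiang and S. Matsumoto, Ann. Probab. **43**, 3279 (2015).

[19] K. Koike, Adv. Math. **74**, 57 (1989).
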